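# The selection rule in iterative methods for multi-valued pseudocontractive and hemicontractive-type mappings: lower bounds and sharp thresholds

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Meche, Sangago and Zegeye approximate a fixed point of a Lipschitz hemicontractive-type mapping $T$ that solves a monotone variational inequality, using selections with $\|v_n-w_n\|\le 2D(Tx_n,Ty_n)$. We determine how large an error $\theta\|x_n-v_n\|$ this rule can tolerate. Under their hypotheses on the mappings, and with smaller steps, the iteration converges strongly if $\theta<\sqrt2$. At $\theta=\sqrt2$ it can fail for every choice of parameters, and no deterministic method that sees only the selected points finds approximate fixed points with a dimension-free number of queries. This holds for every Lipschitz constant $L>1$, even for pseudocontractions with an endpoint and at most six points in each value. If the rule is dropped, three points suffice for the same lower bound, and two do not. For two-valued hemicontractive-type mappings with an endpoint in $\mathbb R^d$, with $d\ge2$ and $L>1$ fixed, the optimal number of queries for residual $\varepsilon$ without the rule has order $\varepsilon^{-(d-1)}$.

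*2020 Mathematics Subject Classification.* 47H04, 47H09, 47H10, 47J25, 68Q17.

*Key words and phrases.* Multi-valued pseudocontractive mapping, hemicontractive-type mapping, selection rule, lower bound, strong convergence.

## 1. INTRODUCTION

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. We write $CB(C)$ for the nonempty closed bounded subsets of $C$, and $D$ for the Pompeiu–Hausdorff metric. A mapping $T:C\to CB(C)$ is *$L$-Lipschitz* if $D(Tx,Ty)\le L\|x-y\|$ on $C$. It is *pseudocontractive* if
$$D^2(Tx,Ty)\le\|x-y\|^2+\|(x-v)-(y-w)\|^2\qquad(x,y\in C,\ v\in Tx,\ w\in Ty).\tag{1.1}$$

Put $F(T)=\{p:p\in Tp\}$, and call $p$ an *endpoint* if $Tp=\{p\}$. The mapping is *hemicontractive-type* if $F(T)\ne\emptyset$ and
$$D^2(Tx,Tp)\le\|x-p\|^2+\|x-v\|^2\qquad(x\in C,\ v\in Tx,\ p\in F(T)).\tag{1.2}$$
A pseudocontraction that has fixed points, all of them endpoints, is hemicontractive-type.

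We call $T$ *$m$-valued* if each $Tx$ has at most $m$ points. The *residual* is $r(x)=\operatorname{dist}(x,Tx)$. We say that $I-T$ is *demiclosed at zero* if $x_n\rightharpoonup x$ and $r(x_n)\to0$ force $x\in Tx$.

For a monotone mapping $A:C\to H$, let $VI(C,A)$ be the set of $p\in C$ with $\langle Ap,y-p\rangle\ge0$ for all $y\in C$. Let $P_C$ be the metric projection onto $C$.

In 1974, Ishikawa [5] introduced a two-step iteration for single-valued Lipschitz pseudocontractions. Chidume and Mutangadura [3] later showed that the one-step Mann iteration can fail for this class. In the multi-valued case one must also decide which point of each value to use. For *strict* pseudocontractions, where the last term of (1.1) carries a factor less than one, this choice does not matter: Chidume et al. [2] obtained $r(x_n)\to0$ with arbitrary selections when fixed points exist and are endpoints.

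In 2016, following Woldeamanual et al. [15], Meche, Sangago and Zegeye [8] worked under the following hypothesis.

**(H)** $T$ is $L$-Lipschitz and hemicontractive-type, $I-T$ is demiclosed at zero, $A$ is monotone and $\kappa$-Lipschitz, and $\mathcal F=F(T)\cap VI(C,A)$ is a nonempty closed convex set of endpoints.

For $x_0,u\in C$ they considered the iteration
$$\begin{cases}z_n=P_C(x_n-\gamma_nAx_n),\qquad u_n=P_C(x_n-\gamma_nAz_n),\\ y_n=(1-\lambda_n)x_n+\lambda_nv_n,\\ x_{n+1}=\alpha_nu+(1-\alpha_n)(a_nx_n+b_nw_n+c_nu_n),\end{cases}\tag{1.3}$$
where $v_n\in Tx_n$ and $w_n\in Ty_n$ obey the *selection rule*
$$\|v_n-w_n\|\le2D(Tx_n,Ty_n).\tag{1.4}$$
They proved that $x_n\to P_{\mathcal F}u$ for suitable parameters [8, Theorem 3.2], and deduced the pseudocontractive case [8, Theorem 3.3].

Nadler's lemma [9] shows that a point $w_n$ satisfying (1.4) exists, but finding it requires a search in a possibly nonconvex set. We ask whether a better analysis, or a different algorithm, could weaken this requirement to
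$$\|v_n-w_n\|\le2D(Tx_n,Ty_n)+\theta\|x_n-v_n\|,\tag{1.5}$$
or remove it. Relative errors are familiar in extragradient and proximal methods [12, 13]. In (1.5), however, $w_n$ belongs exactly to $Ty_n$, and only its choice is inexact.

Related complexity results concern other settings. Anagnostides et al. [1] solve single-valued Lipschitz variational inequalities in $\mathbb R^d$ under the Minty condition, the counterpart of (1.2), in time polynomial in $d$ and $\log(1/\varepsilon)$. Jordan et al. [6] prove a deterministic lower bound linear in $d$ for nonsmooth nonconvex minimization. The computational complexity of set-valued contractions is studied in [14].

In this paper we prove the following results. The query bounds concern $L$-Lipschitz mappings, with any fixed $L>1$, that have an endpoint within distance one of the starting point.

1. The exact tolerance in (1.5) is $\sqrt2$. Below it, (1.3) converges under (H) with suitably small steps. At $\sqrt2$, no deterministic method has a dimension-free query bound, even for six-valued pseudocontractions (Theorems 3.2 and 3.3).
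2. With arbitrary selections, a deterministic dimension-free bound exists for $m$-valued pseudocontractions if and only if $m\le2$ (Theorems 3.2 and 3.4).
3. With arbitrary selections, the optimal number of queries for two-valued hemicontractive-type mappings in a fixed dimension $d\ge2$ has order $\varepsilon^{-(d-1)}$, with or without randomization (Theorem 3.5).

The main step is the construction in Theorem 3.1. Its difficulty is that (1.1) compares all pairs of selections, so a union of single-valued pseudocontractions need not be pseudocontractive.

## 2. PRELIMINARIES

A *method* is given $H$, $C$, $L$, a tolerance $\varepsilon>0$, and a point $x_0\in C$ within distance one of an endpoint. It seeks $x\in C$ with $r(x)\le\varepsilon$. It learns about $T$ only through the answers to its queries, which are of two kinds.

- A *free query* specifies $y\in C$ and receives some $w\in Ty$.
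- A *$\theta$-query* specifies $y\in C$ and an earlier query point $x$ with its answer $v$. It receives some $w\in Ty$ with $\|v-w\|\le2D(Tx,Ty)+\theta\|x-v\|$.

In a deterministic method, the queries and the output are arbitrary functions of the earlier answers. In a randomized method they depend, measurably, on a random seed as well. A guarantee must hold for all admissible answers.

We shall use the following lemmas.

**Lemma 2.1.** *Let $T$ be $L$-Lipschitz, either pseudocontractive or hemicontractive-type, and let $p$ be an endpoint. Then $r$ is $(1+L)$-Lipschitz. For $v\in Tx$ we have $\|v-p\|\le L\|x-p\|$ and*
$$2\langle x-v,x-p\rangle\ge\|x-v\|^2-r(x)^2\ge0.\tag{2.6}$$

*Proof.* The first two assertions follow from the definition of $D$. Either (1.1) or (1.2) gives $\|v-p\|^2\le D^2(Tx,Tp)\le\|x-p\|^2+r(x)^2$. Expanding $v-p=(x-p)-(x-v)$ gives (2.6). □

**Lemma 2.2** ([7]; see [8, (3.13)]). *Let $A$ be monotone and $\kappa$-Lipschitz, let $\gamma_n>0$, and let $p\in VI(C,A)$. Then the points in (1.3) satisfy*
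$$\|u_n-p\|^2\le\|x_n-p\|^2-(1-\gamma_n^2\kappa^2)\|x_n-z_n\|^2.$$

**Lemma 2.3** (Minty's lemma). *If $A$ is monotone and continuous, then $q\in C$ belongs to $VI(C,A)$ if and only if $\langle Ay,y-q\rangle\ge0$ for all $y\in C$.*

**Lemma 2.4** ([11]). *Let $s_n\ge0$, $\alpha_n\in(0,1)$, $\sum\alpha_n=\infty$ and $s_{n+1}\le(1-\alpha_n)s_n+\alpha_nt_n$. Suppose that $\limsup_jt_{n_j}\le0$ for every subsequence with $\liminf_j(s_{n_j+1}-s_{n_j})\ge0$. Then $s_n\to0$.*

**Lemma 2.5** ([4]). *A half-space whose boundary passes through the centroid of a convex body in $\mathbb R^d$ contains at most the fraction $1-\exp(-1)$ of its volume.*

The next lemma shows that free queries suffice to locate approximate fixed points of the convexified mapping. Its inner loop is the least-norm procedure of Wolfe [16]; see also [6].

**Lemma 2.6.** *Let $T$ and $p$ be as in Lemma 2.1, with $\|x_0-p\|\le1$, and let $0<\eta<1$. There is a deterministic method that finds $x\in C$ with $\|x-p\|\le1$ and $\operatorname{dist}(x,\operatorname{co}Tx)\le\eta$. It uses only free queries, and their number is bounded in terms of $L$ and $\eta$ alone.*

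*Proof.* Put $R=2(1+L)$, $\lambda=\eta/R^2\le1/4$ and $\omega=\lambda\eta^2/16$. A round starts at a point $x$ with $\|x-p\|\le1$, initially $x_0$. Obtain $v\in Tx$ and set $k=x-v$, so that $\|k\|\le R/2$. Then repeat the following step.

If $\|k\|\le\eta/2$, output $x$. Otherwise query $y=x-\lambda k$, receive $w$, and put $k'=x-w$ and $h=y-w$. Since $\|y-p\|\le2$, both $k'$ and $h$ have norm at most $R$. There are two cases.

- If $\langle k',k\rangle\le\|k\|^2/2$, replace $k$ by the point of least norm in $[k,k']$. Testing the point $k+\|k\|^2(k'-k)/(8R^2)$ shows that $\|k\|^2$ decreases by at least $\|k\|^4/(16R^2)\ge\eta^4/(256R^2)$.
- Otherwise, (2.6) at $y$ gives $\langle h,x-p\rangle\ge\lambda\langle h,k\rangle\ge\lambda\|k\|^2/4\ge\omega$. Start a new round at $P_C(x-\omega h/R^2)$. This decreases $\|x-p\|^2$ by at least $\omega^2/R^2$.

These decrements bound the length of each round and the number of rounds.

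Within a round, $x-k$ is a convex combination of answers at points within $\lambda R/2$ of $x$. Hence every query lies in $C$, and $\operatorname{dist}(x-k,\operatorname{co}Tx)\le L\lambda R/2\le\eta/2$. The output therefore has the required properties. □

## 3. MAIN RESULTS

We first construct pseudocontractions that have, on a whole hyperplane, a selection independent of the position of the fixed point.

**Theorem 3.1.** *Let $L>1$. Let $f_1,\dots,f_m$ be unit vectors in a finite-dimensional Euclidean space $Y$, with $|\langle f_i,f_j\rangle|\le1/2$ for $i\ne j$. There exist $s\in(0,1/19]$, $\varepsilon>0$ and a $4$-Lipschitz mapping $\Phi:Y\to Y$, with each $\Phi z$ a nonnegative multiple of $z$, that have the following property.*

*For every Hilbert space $H\supset Y$ and every unit vector $e\perp Y$ in $H$, there are mappings $T_i:H\to H$ such that each $I-T_i$ is $7s$-Lipschitz and $Tx=\{T_1x,\dots,T_mx\}$ satisfies:*

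(i) *$T$ is $L$-Lipschitz and pseudocontractive;*

(ii) *$-e$ is an endpoint, and $r(x)\ge2\varepsilon\|x+e\|$ for all $x$;*

(iii) *if $x\perp e$ and $\langle x,f_i\rangle\ge0$, then*
$$T_ix=Sx-\tfrac s2f_i,\qquad\text{where } Sx=x-s(x+\Phi P_Yx).\tag{3.7}$$

*Proof.* We work first in $X=\mathbb Re\oplus Y$, with the future fixed point at the origin. Write $x=te+z$ with $z\in Y$, and put $z_i=\langle z,f_i\rangle$ and $\xi_+=\max\{\xi,0\}$. Define
$$h_i(x)=\Big(z_i+\frac{t-1}2\Big)_+,\qquad B_ix=\frac{h_i(x)-z_i}2\,e+\Big(\frac t2+h_i(x)\Big)f_i+(z-z_if_i).$$
Let $\mu$ be normalized Lebesgue measure on the unit ball of $Y$. For a number $\psi\in(0,1)$, to be fixed in Step 1, define
$$Mx=\int\Big[\big(\langle w,z\rangle-\psi t\big)_+(w-\psi e)+\big(\langle w,z\rangle-\psi(2-t)\big)_+(w+\psi e)\Big]\,d\mu(w),$$
and set $G_i=B_i+M$. The mappings $B_i$, $M$ and $G_i$ vanish at $0$, and are Lipschitz with constants $3$, $4$ and $7$, respectively.

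At $t=1$ the $e$-components of $M$ cancel, so
$$\Phi z:=M(e+z)=2\int(\langle w,z\rangle-\psi)_+\,w\,d\mu(w)\in Y.$$
By rotational symmetry, $\Phi z$ is a nonnegative multiple of $z$. If also $z_i\ge0$, then $h_i(e+z)=z_i$, and therefore
$$G_i(e+z)=z+\Phi z+\tfrac12f_i\qquad(z_i\ge0).\tag{3.8}$$

For two points $x,y$ and a mapping $G$, write $\Delta G=Gx-Gy$. Our goal is to find $K$ such that, for all $x,y,i,j,k$,
$$\|\Delta G_i\|^2\le\|G_jx-G_ky\|^2+K\langle\Delta G_i,x-y\rangle.\tag{3.9}$$

**Step 1: near the axis, different branches are far apart.** Let $\Gamma=\{te+z:\|z\|\le4\psi t\}$. For $x\in\Gamma$ we have $\|Mx\|\le12\psi t$, and hence
$$\|G_ix-B_i(te)\|\le24\psi t.$$
Moreover, $B_i(te)=\frac14(t-1)_+e+\beta(t)f_i$, where $\beta(t)=\frac12(t+(t-1)_+)\in[t/2,t]$.

Let $x=te+z$ and $y=t'e+z'$ lie in $\Gamma$, with $t'\le t$, and let $j\ne k$. Then
$$\|G_jx-G_ky\|^2-\|\Delta G_j\|^2=\langle G_jy-G_ky,\ 2G_jx-G_jy-G_ky\rangle.$$
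Replace $G_jx$, $G_jy$ and $G_ky$ on the right by $B_j(te)$, $B_j(t'e)$ and $B_k(t'e)$. The right side becomes
$$2\beta(t)\beta(t')(1-\langle f_j,f_k\rangle)\ge tt'/4.$$
The two factors have norms $O(t')$ and $O(t)$, and the replacement changes them by $O(\psi t')$ and $O(\psi t)$. All these constants are absolute, so the total error is $O(\psi tt')$. We may thus fix an absolute constant $\psi\le1/96$ such that
$$\|G_jx-G_ky\|\ge\|\Delta G_j\|\qquad(x,y\in\Gamma,\ t'\le t).\tag{3.10}$$
This also holds, trivially, for $j=k$. In addition, $\|G_ix\|\ge t/4$ on $\Gamma$.

From now on, $K$ and $c$ denote positive constants that depend only on $\dim Y$ and may change from line to line.

**Step 2: estimates for $M$.** Write $x-y=\tau e+\zeta$ with $\zeta\in Y$, and put $E_M=\langle\Delta M,x-y\rangle$. Each term of the integrand of $M$ has the form $(\langle n,x\rangle+\mathrm{const})_+\,n$, where $n=w\pm\psi e$. The increment $\delta$ of this positive part between $y$ and $x$ satisfies
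$$\delta^2\le\delta\langle n,x-y\rangle=|\delta|\,|\langle n,x-y\rangle|.$$
In particular, $E_M\ge0$.

Let $J$ be the sum of the two integrals of $|\delta|$. Then $J\le\sqrt{2E_M}$ and $\|\Delta M\|\le\sqrt2J$. Since $\psi|\tau|\le|\langle n,x-y\rangle|+\|\zeta\|$, we also have $\psi|\tau|J\le E_M+\|\zeta\|J$. Consequently,
$$\|x-y\|\,\|\Delta M\|\le K\big(E_M+\sqrt{E_M}\,\|\zeta\|\big).\tag{3.11}$$

Now let $x\notin\Gamma$ and $y\ne x$. Write $z=\|z\|\hat z$ with $\|\hat z\|=1$, and let $W\subset Y$ be the ball with centre $\frac34\hat z$ and radius $\frac14$. For $w\in W$,
$$\langle w,z\rangle-\psi t\ge\tfrac12\|z\|-\psi t\ge\psi\|x\|/5,$$
as one checks separately for $t\ge0$ and $t<0$. For the term with $n=w-\psi e$, it follows that
$$|\delta|\ge\min\{|\langle n,x-y\rangle|,\ \psi\|x\|/5\}\ge c\min\Big\{1,\frac{\|x\|}{\|x-y\|}\Big\}|\langle n,x-y\rangle|.$$
The mean of $\langle n,x-y\rangle^2$ over $W$ equals $(\frac34\langle\hat z,\zeta\rangle-\psi\tau)^2$ plus a fixed positive multiple of $\|\zeta\|^2$. It is therefore at least $c\|x-y\|^2$. Integrating over $W$ gives
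$$E_M\ge c\min\{\|x\|,\|x-y\|\}\,\|x-y\|\qquad(x\notin\Gamma).\tag{3.12}$$

**Step 3: comparison of increments.** For each index $l$, put
$$\zeta_l=\langle\zeta,f_l\rangle,\quad\eta_l=h_l(x)-h_l(y),\quad\pi_l=\eta_l(\zeta_l+\tau/2),\quad q_l=\|\zeta\|^2-\zeta_l^2.$$
Then $\pi_l\ge\eta_l^2$ and $q_l\ge0$. Direct expansion gives $\langle\Delta B_l,x-y\rangle=\pi_l+q_l$ and
$$\|\Delta B_l\|^2=\tfrac14\tau^2+\tfrac14(\eta_l-\zeta_l)^2+2\pi_l+\eta_l^2-2\eta_l\zeta_l+q_l.\tag{3.13}$$

Fix $i$, and put
$$E=\langle\Delta G_i,x-y\rangle=\pi_i+q_i+E_M,\qquad\Omega=E+\sqrt E\,\|\zeta\|.$$
Since $|\eta_i|\le\sqrt E$, formula (3.13) yields
$$\|\Delta B_i\|^2\le\tfrac14\tau^2+\tfrac14\|\zeta\|^2+K\Omega.$$
For $j\ne i$, the assumption on $\langle f_i,f_j\rangle$ gives $|\zeta_j|\le\frac12|\zeta_i|+\sqrt{q_i}\le\frac12\|\zeta\|+\sqrt E$. Also,
$$2\pi_j+\eta_j^2-2\eta_j\zeta_j\ge3\eta_j^2-2\eta_j\zeta_j\ge-\zeta_j^2/3.$$
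Hence (3.13) yields
$$\|\Delta B_j\|^2\ge\tfrac14\tau^2+\|\zeta\|^2-\tfrac43\zeta_j^2\ge\tfrac14\tau^2+\tfrac23\|\zeta\|^2-K\Omega.$$
Combining these bounds with (3.11), we obtain
$$\begin{aligned}\|\Delta G_i\|^2-\|\Delta G_j\|^2&=\|\Delta B_i\|^2-\|\Delta B_j\|^2+2\langle\Delta B_i-\Delta B_j,\Delta M\rangle\\&\le-\tfrac5{12}\|\zeta\|^2+K\big(E+\sqrt E\,\|\zeta\|\big).\end{aligned}$$
Young's inequality now gives
$$\|\Delta G_i\|^2\le\|\Delta G_j\|^2+KE.\tag{3.14}$$
This holds for $j=i$ as well, because $E\ge0$.

**Step 4: proof of (3.9).** Inequality (3.9) is unchanged when $(x,j)$ and $(y,k)$ are interchanged. If both points lie in $\Gamma$, we may therefore assume $t'\le t$, and then (3.10) and (3.14) prove it.

Otherwise we may assume $y\notin\Gamma$. We have $\|G_jx-G_ky\|\ge\|\Delta G_j\|-14\|y\|$ and $\|\Delta G_j\|\le7\|x-y\|$. By (3.12), with the two points interchanged,
$$\|\Delta G_j\|^2-\|G_jx-G_ky\|^2\le K\min\{\|y\|,\|x-y\|\}\,\|x-y\|\le KE.$$
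Together with (3.14), this proves (3.9).

We also have
$$\|G_ix\|\ge c\|x\|\qquad(x\in X).\tag{3.15}$$
On $\Gamma$ this follows from Step 1. Off $\Gamma$, inequality (3.12) with $y=0$ gives $\langle G_ix,x\rangle\ge c\|x\|^2$.

**Step 5: definition of $T$.** Extend $G_i$ to $H$ by $G_i(x+x')=G_ix+x'$ for $x\in X$ and $x'\perp X$. The Lipschitz constant $7$ and inequality (3.9) are preserved. So is (3.15), if we take $c\le1$. With these values of $K$ and $c$, put
$$s=\min\Big\{\frac2K,\frac{L-1}7,\frac1{19}\Big\},\qquad\varepsilon=\frac{cs}2,\qquad T_ix=x-sG_i(x+e).$$
Expand $\|T_ix-T_iy\|^2$ and apply (3.9) at $x+e$ and $y+e$. Since $G_i$ is monotone and $sK\le2$, we get
$$\|T_ix-T_iy\|^2\le\|x-y\|^2+\|(x-T_jx)-(y-T_ky)\|^2$$
for all $i,j,k$. Each $T_i$ is $L$-Lipschitz, and $D(Tx,Ty)\le\max_i\|T_ix-T_iy\|$. This proves (i). Assertion (ii) follows from $G_i0=0$ and (3.15), and (iii) follows from (3.8). □

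**Theorem 3.2.** *For every $L>1$ there is $\varepsilon>0$ with the following property. Let $C=H$ and $x_0=0$. Consider a deterministic method that makes at most $N$ queries, in one of two settings:*

(a) *the queries are free, $\dim H\ge N+4$, and $m=3$;*

(b) *the queries are free queries or $\sqrt2$-queries, $\dim H\ge N+6$, and $m=6$.*

*Then there are an $m$-valued $L$-Lipschitz pseudocontraction $T$ and admissible answers such that $F(T)=\{p\}$, $\|p\|=1$, and the output $\hat x$ satisfies*
$$\|\hat x-p\|\ge1,\qquad r(\hat x)\ge2\varepsilon.$$
*The mapping $T$ satisfies* (H) *with $A=0$. If $H$ is nonseparable, the conclusion holds for all terms of an infinite sequence of queries and outputs.*

*Proof.* In case (a), let $f_1,f_2,f_3$ be unit vectors with sum zero in a plane $Y\subset H$. In case (b), take two such triples in orthogonal planes, and let $Y$ be their four-dimensional span. Apply Theorem 3.1, and let $\varepsilon$ be the smaller of the two resulting values.

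For every $y\in H$, each triple contains a vector $f_j$ with $\langle y,f_j\rangle\ge0$. Answer a query at $y$ by $w=Sy-\frac s2f_j$ for such a $j$. If it is a $\sqrt2$-query referring to an earlier answer $v=Sx-\frac s2f_i$, take $f_j$ from the triple that does not contain $f_i$.

These answers are defined without reference to $e$. After the run, choose a unit vector $e$ orthogonal to $Y$, to all query points and to the output. The dimension assumption permits this. In a nonseparable space it is possible after an infinite run too.

Let $T$ be the corresponding mapping from Theorem 3.1, and put $p=-e$. By (iii), every answer belongs to the appropriate value of $T$. By (ii), $F(T)=\{p\}$, the point $p$ is an endpoint, and $r(x_n)\to0$ implies $x_n\to p$. Thus (H) holds with $A=0$. Every point orthogonal to $e$ has distance at least $1$ from $p$ and residual at least $2\varepsilon$.

It remains to check the answers to $\sqrt2$-queries. Since $\langle x,f_i\rangle\ge0$ and $\Phi P_Yx$ is a nonnegative multiple of $P_Yx$, we have
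$$\|x-v\|\ge\langle x-v,f_i\rangle\ge s/2.$$
As $f_i\perp f_j$ and $S$ is $(1+5s)$-Lipschitz,
$$\|v-w\|\le(1+5s)\|x-y\|+\sqrt2\,\|x-v\|.$$
For $x\ne y$, put $n=(x-y)/\|x-y\|$. Then
$$D(Tx,Ty)\ge\max_l\langle T_lx,n\rangle-\max_l\langle T_ly,n\rangle\ge(1-7s)\|x-y\|.$$
Finally, $1+5s\le2(1-7s)$ because $s\le1/19$. Hence the answers are admissible. □

The next theorem shows that $\sqrt2$ cannot be replaced by a smaller number.

**Theorem 3.3.** *Let $0\le\theta<\sqrt2$, and choose $\lambda>0$ so small that*
$$\delta:=2-\big(\theta+(2L+1)\lambda\big)^2-2(1+L)\lambda>0.$$

(a) *Assume* (H). *Let $\{x_n\}$ be generated by (1.3), with selections satisfying (1.5). Suppose that*

- *$\{\gamma_n\}$ lies in a compact subset of $(0,1/\kappa)$;*
- *$\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$;*
- *$a_n+b_n+c_n=1$, $\inf b_n>0$, $\inf c_n>0$ and $\frac{20}\delta(b_n+c_n)\le\lambda_n\le\lambda$.*

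*Then $x_n\to P_{\mathcal F}u$ strongly.*

(b) *For $L$-Lipschitz hemicontractive-type mappings with an endpoint within distance one of $x_0$, a deterministic method finds $x$ with $r(x)\le\varepsilon$ using at most $1+80(\lambda\delta\varepsilon)^{-2}$ free queries and $\theta$-queries in total.*

*Proof.* Note that $\delta\le2$ and $(1+L)\lambda<1$. Let $p$ be an endpoint and let $0<\ell\le\lambda$. Take $v\in Tx$, $y=(1-\ell)x+\ell v$, and $w\in Ty$ with $\|v-w\|\le2D(Tx,Ty)+\theta\|x-v\|$. Put
$$g=x-v,\qquad h=y-w,\qquad k=x-w=\ell g+h.$$
Then $\|g-h\|\le(\theta+(2L+1)\lambda)\|g\|$. Since $r(x)\le\|g\|$ and $|r(x)-r(y)|\le(1+L)\lambda\|g\|$, we also have
$$r(x)^2-\|h\|^2\le2(1+L)\lambda\|g\|^2,\qquad r(y)\le2\|g\|.$$
Put $\chi=\|h\|^2-r(y)^2\ge0$. Applying (2.6) at $x$ and at $y$ gives
$$\begin{aligned}2\langle k,x-p\rangle&=2\ell\langle g,x-p\rangle+2\langle h,y-p\rangle+2\ell\langle g,h\rangle\\&\ge\ell\big(\|g\|^2-r(x)^2\big)+\chi+\ell\big(\|g\|^2+\|h\|^2-\|g-h\|^2\big)\\&\ge\ell\delta\|g\|^2+\chi.\end{aligned}$$
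On the other hand, $\|k\|^2\le2\|g\|^2+2\|h\|^2\le10\|g\|^2+2\chi$. Therefore
$$2\langle k,x-p\rangle\ge\frac{\ell\delta}2\|g\|^2+\frac{\ell\delta}{20}\|k\|^2.\tag{3.16}$$

For (b), take $\ell=\lambda$ and replace $x$ by $x-\lambda\delta k/20\in C$ until $\|g\|\le\varepsilon$. Each replacement costs two queries. By (3.16), it decreases $\|x-p\|^2$ by at least $(\lambda\delta\varepsilon)^2/40$. This proves (b).

For (a), let $p=P_{\mathcal F}u$, $s_n=\|x_n-p\|^2$ and $\bar x_n=a_nx_n+b_nw_n+c_nu_n$. Since $1-a_n\le\lambda_n\delta/20$, we have $a_n>0$, and (3.16) gives
$$\|w_n-p\|^2\le s_n+a_n\|x_n-w_n\|^2-\tfrac12\lambda_n\delta\|x_n-v_n\|^2.$$
Combine this with Lemma 2.2 and the inequality
$$\|\bar x_n-p\|^2\le a_ns_n+b_n\|w_n-p\|^2+c_n\|u_n-p\|^2-a_nb_n\|x_n-w_n\|^2.$$
We obtain a constant $\sigma>0$ such that
$$\|\bar x_n-p\|^2\le s_n-\sigma\rho_n,\qquad\text{where }\rho_n=\|x_n-v_n\|^2+\|x_n-z_n\|^2.$$
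In particular, $\|x_{n+1}-p\|\le\max\{\|u-p\|,\|x_n-p\|\}$, so $\{x_n\}$ is bounded. Moreover,
$$s_{n+1}\le(1-\alpha_n)(s_n-\sigma\rho_n)+2\alpha_n\langle u-p,x_{n+1}-p\rangle.\tag{3.17}$$

Consider a subsequence along which $\liminf(s_{n+1}-s_n)\ge0$. All limits below are taken along it. By (3.17), $\rho_n\to0$. Condition (1.5) and the bound $\|u_n-z_n\|\le\gamma_n\kappa\|x_n-z_n\|$ then show that $w_n-x_n$, $u_n-x_n$ and $x_{n+1}-x_n$ tend to zero.

Let $q$ be a weak cluster point of this subsequence. Demiclosedness gives $q\in F(T)$. For $y\in C$, monotonicity and the definition of $z_n$ give
$$\langle Ay,y-x_n\rangle\ge\langle Ax_n,y-x_n\rangle\ge\gamma_n^{-1}\langle x_n-z_n,y-z_n\rangle+\langle Ax_n,z_n-x_n\rangle\to0.$$
By Lemma 2.3, $q\in VI(C,A)$. Thus $q\in\mathcal F$, and so $\langle u-p,q-p\rangle\le0$. It follows that $\limsup\langle u-p,x_{n+1}-p\rangle\le0$ along the subsequence. Lemma 2.4 and (3.17) now give $s_n\to0$. □

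In the three-valued example, $T0=\{-\frac s2f_1,-\frac s2f_2,-\frac s2f_3\}$. Thus $0$ belongs to the convex hull of its image without being a fixed point. We next show that this cannot happen with two values, and deduce that the number three in Theorem 3.2(a) is optimal.

**Theorem 3.4.** *Let $T:C\to CB(C)$ be a two-valued $L$-Lipschitz pseudocontraction with an endpoint $p$.*

(a) *If $x\in\operatorname{co}Tx$, then $x\in Tx$.*

(b) *If $\|x_0-p\|\le1$, a deterministic method finds $x$ with $r(x)\le\varepsilon$ using a number of free queries bounded in terms of $L$ and $\varepsilon$ alone.*

*Proof.* (a) This part does not use the closedness of $C$. Translate so that $p=0$, and write $Tx=\{x-m_x\pm k_x\}$, where $k_x$ is determined up to sign.

Any two pairs of points, with repetitions allowed, can be matched so that both matched distances are at most their Hausdorff distance. Indeed, a bipartite graph on $2+2$ vertices with no isolated vertex has a perfect matching. Thus, given $k_x$, we can choose the sign of $k_y$ so that, for both signs below,
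$$\|x-y-\Delta m\pm\Delta k\|\le D(Tx,Ty),\qquad\Delta m=m_x-m_y,\quad\Delta k=k_x-k_y.\tag{3.18}$$
We then say that $k_y$ is *matched* to $k_x$. In particular, $m$ is continuous and $\|k_x\|\le L\|x\|$.

Average the squares in (3.18) and apply (1.1). For both signs on the right,
$$\|x-y-\Delta m\|^2+\|\Delta k\|^2\le\|x-y\|^2+\|\Delta m\pm\Delta k\|^2.$$
Equivalently,
$$|\langle\Delta m,\Delta k\rangle|\le\langle\Delta m,x-y\rangle.\tag{3.19}$$

Let $Z=\{x\in C:m_x=0\}$. Then
$$Z=\{x\in C:\langle m_y,y-x\rangle\ge0\text{ for all }y\in C\}.\tag{3.20}$$
One inclusion follows from (3.19). For the other, take $y=x-tm_x\in C$ and let $t\downarrow0$. Hence $Z$ is convex.

Let $x\in Z$ and $y\in C$. Apply (3.19) to the pairs $(y,x)$ and $(y,0)$, and add. This gives
$$|\langle m_y,k_x\rangle|\le\langle m_y,2y-x\rangle.$$
The points $(x\pm k_x)/2$ belong to $C$, so by (3.20) they belong to $Z$. By convexity,
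$$\tfrac12(x+tk_x)\in Z\qquad(x\in Z,\ |t|\le1).\tag{3.21}$$

For $x,y\in Z$ with matched signs, (3.18) and (1.1) give
$$\|x-y\pm\Delta k\|^2\le\|x-y\|^2+\min\{\|k_x-k_y\|^2,\|k_x+k_y\|^2\}.$$
Thus $\langle x-y,\Delta k\rangle=0$ and $\langle k_x,k_y\rangle\ge0$. Using also the case in which one of the points is $0$, we obtain
$$\langle y,k_y\rangle=0,\qquad\langle x,k_y\rangle=-\langle y,k_x\rangle,\qquad\langle k_x,k_y\rangle\ge0.\tag{3.22}$$

We claim that $k_x=0$ for every $x\in Z$. Put $y_0=x$ and $k_{y_0}=k_x$, and define
$$y_{n+1}=\frac12\Big(y_n+\frac{k_{y_n}}{n+1}\Big),$$
where $k_{y_n}$ is always matched to $k_x$. By (3.21), every $y_n$ lies in $Z$. For $\xi_n=2^ny_n$, the first relation in (3.22) gives
$$\|\xi_{n+1}\|^2\le\Big(1+\frac{L^2}{(n+1)^2}\Big)\|\xi_n\|^2,$$
so $\{\xi_n\}$ is bounded. By the third relation, $\langle\xi_n,k_x\rangle$ is nondecreasing, and it equals $\|k_x\|^2$ at $n=1$. The second relation therefore gives
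$$\langle\xi_{n+1}-\xi_n,x\rangle=-\frac{\langle\xi_n,k_x\rangle}{n+1}\le-\frac{\|k_x\|^2}{n+1}\qquad(n\ge1).$$
Since the harmonic series diverges, boundedness forces $k_x=0$.

Finally, suppose that $x\in\operatorname{co}Tx\setminus Tx$, where $Tx=\{v,v'\}$. Then $x-v$ and $x-v'$ are nonzero and point in opposite directions. By (2.6), both are orthogonal to $x$, and both have norm $r(x)$. Hence $m_x=0$ and $k_x\ne0$, contrary to the claim.

(b) By Lemma 2.6, it suffices to find $\eta=\eta(L,\varepsilon)\in(0,1)$ such that $\|x-p\|\le1$ and $\operatorname{dist}(x,\operatorname{co}Tx)\le\eta$ imply $r(x)\le\varepsilon$.

Suppose there is no such $\eta$. Then there are two-valued $L$-Lipschitz pseudocontractions $T_n$ on sets $C_n\subset H_n$, each with endpoint $0$, and points $x_n\in C_n$ such that
$$\|x_n\|\le1,\qquad\operatorname{dist}(x_n,\operatorname{co}T_nx_n)\to0,\qquad\operatorname{dist}(x_n,T_nx_n)>\varepsilon.$$
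Form the Hilbert space ultraproduct of the $H_n$ along a free ultrafilter $\mathcal U$. The classes $[y_n]$ of bounded sequences with $y_n\in C_n$ form a convex set. On this set define $\widetilde T[y_n]=\{[v_n],[v_n']\}$, where $T_ny_n=\{v_n,v_n'\}$. These sequences are bounded by Lemma 2.1.

The Hausdorff distance between two pairs is a continuous function of the four cross distances. Hence, for any representatives and any labelling,
$$D(\widetilde T[y_n],\widetilde T[y_n'])=\lim_{\mathcal U}D(T_ny_n,T_ny_n').$$
It follows that $\widetilde T$ is a well-defined two-valued $L$-Lipschitz pseudocontraction with endpoint $0$. The point $[x_n]$ lies in the convex hull of its image and has residual at least $\varepsilon$. This contradicts (a). □

For hemicontractive-type mappings, two values already cause failure, and the dependence on $\varepsilon$ can be determined exactly.

**Theorem 3.5.** *Let $H=\mathbb R^d$, $d\ge2$, $L>1$ and $0<\varepsilon<1$. Consider $L$-Lipschitz hemicontractive-type mappings with an endpoint within distance one of $x_0$.*

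(a) *Let $C=H$. Suppose that a randomized method makes at most $N$ free queries and, for every such two-valued mapping, finds $x$ with $r(x)\le\varepsilon$ with probability at least $1/2$. Then*
$$N+1\ge\frac12\Big(\frac{L-1}{18\varepsilon}\Big)^{d-1}.$$
*This remains true if* (H) *is assumed with $A=0$ and every answer at $x$ is a nearest point of $Tx$ to $x$.*

(b) *For any $C$ and any values in $CB(C)$, a deterministic method finds such a point with at most $K_d(L/\varepsilon)^{d-1}$ free queries, where $K_d$ depends only on $d$.*

*Proof.* (a) Assume $x_0=0$. Fix a unit vector $e$, and put $s=(L-1)/9$. For $p$ in the unit ball of $e^\perp$ and $x\ne p$, define
$$n_x=\frac{x-p}{\|x-p\|},\qquad\varphi(x)=\min\{2\varepsilon,s\|x-p\|\},\qquad g_\pm(x)=\varphi(x)\big(\pm e+2(\mp\langle e,n_x\rangle)_+n_x\big).$$
Set $\varphi(p)=0$, $g_\pm(p)=0$ and $Tx=\{x-g_+(x),\,x-g_-(x)\}$.

The vector multiplying $\varphi(x)$ is either $\pm e$ or its reflection in $n_x^\perp$. It has norm one, has nonnegative inner product with $n_x$, and is a $4$-Lipschitz function of $n_x$. Since $\|n_x-n_y\|\le2\|x-y\|/\|x-p\|$, the mappings $g_\pm$ are $9s$-Lipschitz. Hence $T$ is $L$-Lipschitz. Also, $r=\varphi$ and
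$$\|x-g_\pm(x)-p\|^2\le\|x-p\|^2+\varphi(x)^2.$$
Thus $T$ is hemicontractive-type, $F(T)=\{p\}$, and (H) holds with $A=0$. Both points of $Tx$ are nearest to $x$.

Answer a query at $x$ by $x-\varphi(x)e$ if $\langle x,e\rangle\ge0$, and by $x+\varphi(x)e$ otherwise. These answers belong to $Tx$. At distance at least $\rho=2\varepsilon/s$ from $p$, they equal the default answers $x\mp2\varepsilon e$, which do not depend on $p$.

Fix the random seed and run the method against the default answers. This produces at most $N+1$ points, including the output. If none is within $\rho$ of $p$, the true run is identical and its output has residual $2\varepsilon$. For $p$ uniformly distributed in the unit ball of $e^\perp$, the probability of success is therefore at most $(N+1)\rho^{d-1}$. Averaging over the seed proves (a).

(b) Put $\rho=\varepsilon/(2+2L)$. Let $B$ be the closed unit ball about $x_0$, let $p\in B$ be an endpoint, and start with $Q=C\cap B$.

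While $\operatorname{vol}Q\ge\rho^d\operatorname{vol}B$, query the centroid $x$ of $Q$ and receive $v$. If $v=x$, stop. Otherwise replace $Q$ by $\{q\in Q:\langle x-v,x-q\rangle\ge0\}$. By (2.6), $p$ remains in $Q$. By Lemma 2.5, this phase uses at most $1+3d\log(1/\rho)$ queries.

The final set $Q$ contains no ball of radius $\rho$, so $p$ is within $\rho$ of a boundary point $q$ of $Q$. Following an outer normal from $q$ to the sphere $\partial B$ shows that $q\in P_Q(\partial B)$.

Take a $\rho$-net of $\partial B$ with $O_d(\rho^{-(d-1)})$ points, and query their projections onto $Q$. Since $P_Q$ is nonexpansive, one of these queries is within $2\rho$ of $p$. By Lemma 2.1, its answer satisfies $\|x-v\|\le2\rho(1+L)=\varepsilon$. Output any queried point with this property. □

Specializing these results to the iteration (1.3) gives the following corollary.

**Corollary 3.1.** *Let $L>1$, $\kappa>0$ and $\theta\ge0$. The following are equivalent.*

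(i) *There are parameters for which (1.3) converges to $P_{\mathcal F}u$ for all data satisfying* (H) *and all selections satisfying (1.5).*

(ii) *$\theta<\sqrt2$.*

*For $\theta\ge\sqrt2$, a single six-valued pseudocontraction on $\mathbb R^5$ is a counterexample for every choice of parameters. With no selection rule, a single three-valued pseudocontraction on $\mathbb R^3$ is such a counterexample.*

*Proof.* Theorem 3.3 shows that (ii) implies (i). For the remaining assertions, take $C=H=\mathbb Re\oplus Y$, $A=0$ and $x_0,u\in Y$. Use the mappings and answers from the proof of Theorem 3.2. By (3.7), all iterates stay in $Y$, whereas $\mathcal F=\{-e\}$. □

**Remark 3.1.** Corollary 3.1 shows that the selection rule cannot be deleted from either Theorem 3.2 or Theorem 3.3 of [8]. The example in [3] excludes Mann iterations, whereas Theorem 3.2 above applies to every deterministic method in the stated model. It does so although the mappings satisfy the global error bound in Theorem 3.1(ii). In particular, the result of [2] on arbitrary selections does not extend from strict to Lipschitz pseudocontractions.

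The restriction $L>1$ is necessary. For $L\le1$ and an endpoint $p$, the step $x\mapsto(x+v)/2$ decreases $\|x-p\|^2$ by at least $\|x-v\|^2/4$ for every $v\in Tx$.

**Remark 3.2.** Hiding a solution in a direction orthogonal to all queries, or in a small random ball, is a standard device; see [10], and also [1, 6]. The contribution here is to make these devices compatible with (1.1) and (1.2) using so few values. The convergence argument after (3.16) follows the pattern of [8], and at $\theta=0$ our parameter range is narrower than the one proved there.

Theorem 3.2 makes no claim about randomized methods, and we do not claim that six is the least possible number of values at $\theta=\sqrt2$. The proof of Theorem 3.4(b) gives no explicit query bound.
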